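# Distributed Utility Maximization for Network Coding Based Multicasting: Primal Recovery without Curvature in a Near-Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wu and Kung decomposed net-utility maximization for coded multicast into shortest path problems, and showed that a near-optimal allocation can be recovered from near-optimal link prices. Their error bound is inversely proportional to the curvature of the link costs. This paper gives a distributed algorithm whose guarantee involves no curvature. Let the utility be concave and the costs convex, all continuous. Let the rate be bounded by $r_1$, and suppose that some optimal solution uses paths of at most $H$ links, with $H$ known. The algorithm finds a rate and an allocation whose net-utility is at least the optimum minus $\delta$, such that the allocation supports the rate up to a loss of $\epsilon r_1$. It takes $H/\epsilon$ rounds, times factors logarithmic in the network size and in the relative accuracy of the net-utility. Each message holds one short number per destination.**

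**We also show that $\Omega(H/\epsilon)$ rounds are necessary in the worst case for any algorithm with bounded messages, on networks of size polynomial in $H$, $1/\epsilon$ and the message length. Two destinations suffice. The lower bound holds for well-conditioned quadratic costs, and it holds for linear costs even if every link is given exactly optimal prices in advance.**

***Index Terms*— Multicast, network coding, distributed optimization, primal recovery, round complexity.**

## I. Introduction

A source $s$ wishes to deliver one stream to every node of a set $T$, over a directed graph $G=(V,E)$ of lossless links with capacities $\boldsymbol c$. If link $e$ is given the bit-rate $g_e$, network coding attains any throughput up to $\min_{t\in T}\rho_{s,t}(\boldsymbol g)$, where $\rho_{s,t}$ is the minimum $s$–$t$ cut capacity [2]. Given a utility $U$ and a total cost $P(\boldsymbol g)=\sum_e p_e(g_e)$, Wu and Kung [1] studied the problem

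$$
\begin{aligned}
U^*_{\rm net}\triangleq\max\quad & U_{\rm net}(r,\boldsymbol g)\triangleq U(r)-P(\boldsymbol g)\\
\text{subject to:}\quad & r\le\min_{t\in T}\rho_{s,t}(\boldsymbol g),\quad r\in[r_0,r_1],\quad \boldsymbol 0\le\boldsymbol g\le\boldsymbol c .
\end{aligned}\tag{1}
$$

They assign link prices $\boldsymbol\lambda_t\ge\boldsymbol 0$ to each destination and evaluate the dual function $D(\boldsymbol\lambda)$ by shortest path computations. Each link then picks the rate $g_e(\boldsymbol\lambda)$ that maximizes its profit. Their main theorem [1, Theorem 2] assumes that $U$ is strictly concave, that each $p_e$ is strictly convex, and that all are twice continuously differentiable. It states that, as the dual gap $d=D(\boldsymbol\lambda)-U^*_{\rm net}$ tends to zero,

$$
\|\boldsymbol g(\boldsymbol\lambda)-\boldsymbol g^*\|^2\le\frac{(2+o(1))\,d}{\min_e\ddot p_e(g_e^*)}. \tag{2}
$$

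This bound deteriorates as the costs become linear, and the proximal remedy of [1] comes without a bound on the total work. Even for well-conditioned costs, the recovered allocation can lose net-utility of order $\sqrt d$ (Section II-E).

The objective of this paper is to remove the dependence on curvature, and to determine how much communication primal recovery requires. We count synchronous rounds. In one round, each node may send a message to each neighbor, whatever the direction of the link. Both ends of a link know its capacity and cost. All nodes know $T$, $U$, the rate range and the parameters of the algorithm. Local computation is exact and is not counted.

### A. Overview of proposed approach

*1) Local labels in place of shortest paths:* Each node keeps a label per destination, computed from its backlog and from the traffic through it. Each link solves a scalar problem that handles its cost, its capacity and the sharing of bandwidth by coding, all exactly. One iteration takes one round.

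*2) One price scale per destination:* Destinations can pay very different shares of the cost, and the shares are not known in advance. Each destination starts with a small price scale and doubles it when its backlog becomes large. We show that this backlog pays for the doubling. The rate guarantee then holds for every destination, with only a logarithmic dependence on $|T|$.

*3) Recovery without curvature:* Suppose that some optimal solution uses paths of at most $H$ links. Theorem 2 attains net-utility at least $U^*_{\rm net}-\delta$, with a rate loss of at most $\epsilon r_1$, in

$$
O\!\left(\frac H\epsilon\,\log m\,\log\frac{3|T|\Gamma}{\delta}\right)
$$

rounds. Here $m=|E|+2$, and $\Gamma$ bounds the range of the net-utility. A Bellman–Ford computation over such paths takes $H$ rounds, so the whole optimization costs about as many rounds as $1/\epsilon$ iterations of [1], up to logarithms. Section III obtains exactly feasible solutions when $r_0=0$, under mild normalizations, together with a global counterpart of (2).

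*4) Limits of primal recovery:* Theorem 3 shows that $\Omega(H/\epsilon)$ rounds are necessary in the worst case, with or without curvature. It also shows that, in the worst case, improving (2) beyond a constant factor takes as many rounds as solving the problem from scratch, up to logarithms.

### B. Related works on distributed flow optimization

Lun et al. [3] gave dual methods for minimum-cost coded multicast. Zhao et al. [4] obtained feasible iterates for that problem, converging at rate $O(1/k)$ to a neighborhood of the optimum. Per-destination backlogs for coded multicast appear in [5], [6]. For routed traffic, Yu and Neely [7] gave a backpressure method with an $O(1/k)$ rate. Its constants involve Euclidean norms of the optimal solution, which can grow polynomially with the network. We know of no earlier round bound for (1) that is linear in $H$ and $1/\epsilon$ up to logarithms.

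For linear flow problems, Awerbuch and Khandekar [8] obtained $H(\log m/\epsilon)^{O(1)}$ steps with agents that control whole paths. Haeupler et al. [9] obtained $\tilde O(H^{17}/\epsilon^9)$ rounds for length-constrained flows. Recent $\tilde O(1/\epsilon)$-iteration methods for multicommodity flow [10] and for packing and covering [11] use global operations.

The work closest in technique is by Emdin et al. [12]. They apply mirror-prox with Sherman's regularizer [13] to a single flow with linear rewards and penalized conservation, and reach constant accuracy in $O(H\log^2|V|)$ rounds. We use the same regularizer, namely entropy plus traffic times squared label. That its proximal step need not be solved jointly was shown in [14]. Our extrapolation is in the manner of [15], and the doubling trick is standard in online learning [16]. What is added here is the treatment of arbitrary convex costs of the MAX of flows, the accounting across destinations, and a certificate in the dual of [1].

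The lower bound borrows from [17] the use of many long paths with narrow shortcuts. Its new element is that a second destination can pay for links that the first then uses for free, which makes curvature ineffective.

## II. The Basic Approach

We fix an integer $H\ge1$ and use two assumptions.

**A1:** We have $\boldsymbol c>\boldsymbol 0$, $0\le r_0\le r_1$ and $0<r_1<\infty$. The function $U$ is concave and continuous on $[r_0,r_1]$, and each $p_e$ is convex and continuous on $[0,c_e]$. Each destination can be reached from $s$ by a path of at most $H$ links.

**A2:** Problem (1) has an optimal solution $(r^*,\boldsymbol g^*)$ such that, for each $t$, some $s$–$t$ flow $\boldsymbol f_t\le\boldsymbol g^*$ of value $r^*$ is a sum of flows on paths of at most $H$ links.

Paths are simple, and there are no self-loops. If (1) is feasible, A2 always holds with $H=|V|-1$. In an acyclic network, the depth can be used. An infinite $r_1$ can be replaced by the total capacity leaving $s$.

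Let $\mathcal E^H_t(\boldsymbol\lambda_t)$ be the least length, under $\boldsymbol\lambda_t$, of an $s$–$t$ path with at most $H$ links. Define

$$
D_H(\boldsymbol\lambda)\triangleq\max_{\boldsymbol 0\le\boldsymbol g\le\boldsymbol c}\Big\{\sum_t\boldsymbol\lambda_t^T\boldsymbol g-P(\boldsymbol g)\Big\}+\max_{r_0\le r\le r_1}\Big\{U(r)-r\sum_t\mathcal E^H_t(\boldsymbol\lambda_t)\Big\}. \tag{3}
$$

If no path has more than $H$ links, this is the dual function $D$ of [1]. Under A2, weak duality gives $D_H(\boldsymbol\lambda)\ge U^*_{\rm net}$ for all $\boldsymbol\lambda\ge\boldsymbol 0$.

A node more than $H$ hops from $s$, with directions ignored, lies on no path counted in (3). Its links receive zero prices and cost-minimizing rates, and take no further part. The remaining nodes build a spanning tree of depth at most $H$, rooted at $s$, in $O(H)$ rounds.

### A. MAX of flows without flow conservation

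For each destination $t$, add a virtual *return link*, denoted by $0$, from $t$ to $s$. It carries the rate and is simulated by $s$. For a nonnegative vector $\boldsymbol x$ on $E\cup\{0\}$ and a node $v\ne t$, let

$$
b_v(\boldsymbol x)\triangleq\text{inflow}-\text{outflow},\qquad \theta_v(\boldsymbol x)\triangleq\text{inflow}+\text{outflow}.
$$

**Lemma 1 (Approximate flows certify cuts):** If $x_e\le g_e$ for all $e\in E$, then

$$
\rho_{s,t}(\boldsymbol g)\ge x_0-\sum_{v\ne t}[b_v(\boldsymbol x)]^+ .
$$

*Proof:* Let $X$ contain $s$ but not $t$. The sum $\sum_{v\in X}b_v(\boldsymbol x)$ equals $x_0$, plus the flow entering $X$ on $E$, minus the flow leaving $X$. The flow leaving $X$ is therefore at least $x_0-\sum_{v\in X}b_v(\boldsymbol x)$. ■

Network coding needs only the cut condition, so approximate flows never have to be repaired.

### B. Local subproblems

Write $\mathrm{KL}(u\|z)=u\ln(u/z)-u+z$, summed over coordinates for vectors, and let $K=96$. Suppose each destination has a *price scale* $\beta_t>0$ and *targets* $z_{t,e}>0$. Link $e\in E$ solves

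$$
\begin{aligned}
\min\quad & p_e(g_e)+K\sum_t\beta_t\,\mathrm{KL}(x_{t,e}\|z_{t,e})\\
\text{subject to:}\quad & x_{t,e}\le g_e,\quad 0\le x_{t,e}\le r_1\quad\forall t,\qquad 0\le g_e\le c_e .
\end{aligned}\tag{4}
$$

For fixed $g_e$, the best choice is $x_{t,e}=\min\{z_{t,e},g_e,r_1\}$. Thus (4) is a scalar convex problem. By Slater's condition, the constraints $x_{t,e}\le g_e$ have Lagrange multipliers $\lambda_{t,e}\ge0$, and

$$
g_e\in\arg\max_{0\le g\le c_e}\Big\{g\sum_t\lambda_{t,e}-p_e(g)\Big\},\qquad \lambda_{t,e}(g_e-x_{t,e})=0, \tag{5}
$$

$$
x_{t,e}=\arg\min_{0\le x\le r_1}\big\{\lambda_{t,e}x+K\beta_t\mathrm{KL}(x\|z_{t,e})\big\}=\min\big\{r_1,\,z_{t,e}\exp(-\lambda_{t,e}/(K\beta_t))\big\}. \tag{6}
$$

In particular, $x_{t,e}>0$. The source solves

$$
\max_{r_0\le r\le r_1}\ U(r)-K\sum_t\beta_t\,\mathrm{KL}(r\|z_{t,0}). \tag{7}
$$

Its solution is also positive, because $U$ is concave and $\mathrm{KL}(\cdot\|z)$ has slope $-\infty$ at zero.

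### C. Algorithm Summary and Economic Interpretation

Given $0<\epsilon\le1$ and $0<\delta\le\Gamma$, set

$$
\begin{gathered}
m=|E|+2,\qquad Q=208Hr_1\ln m,\qquad J=\Big\lceil\log_2\frac{3|T|\Gamma}{\delta}\Big\rceil,\\
N=H\Big\lceil\frac{1040(J+1)\ln m}{\epsilon}\Big\rceil,\qquad \beta_0=\frac{\delta N}{|T|Q}.
\end{gathered}\tag{8}
$$

**Algorithm 1 (Label iterations with doubling price scales):** Each destination $t$ passes through its own sequence of *phases*, starting with $\beta_t=\beta_0$. At the start of a phase, $x_{t,e}=r_1/m$ on $E\cup\{0\}$, and all backlogs $S_{t,v}$ and labels $y_{t,v}$ are zero. Below, the superscript $k-1$ denotes the current state, which is this initial state if a phase has just begun. For $k=1,\dots,N$:

1. For each $t$, each node $v\ne t$ computes
$$
\frac{S^{k-1}_{t,v}+b_v(\boldsymbol x_t^{k-1})}{2\,\theta_v(\boldsymbol x_t^{k-1})},
$$
clips it to $[0,1]$, and rounds it down to a multiple of $1/(mN)$. It sends the result $y^k_{t,v}$ to its neighbors. We keep $y_{t,t}=0$, and write $q$ for the square of a label $y$.
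2. For each link $e=vw$, including the return link, set
$$
\ell^k_{t,e}=y^k_{t,w}-y^k_{t,v}+(q^k_{t,v}-q^{k-1}_{t,v})+(q^k_{t,w}-q^{k-1}_{t,w}),\qquad z_{t,e}=x^{k-1}_{t,e}\exp(-\ell^k_{t,e}/K).
$$
3. Both ends of each link solve (4), breaking ties identically, to obtain $g_e^k$, $x^k_{t,e}$ and $\lambda^k_{t,e}$. The source solves (7) to obtain $r^k$, and sets $x^k_{t,0}=r^k$.
4. Each node sets $S^k_{t,v}=S^{k-1}_{t,v}+b_v(\boldsymbol x^k_t)$.
5. If $H$ divides $k$, the following test is run for all $t$ in parallel. Each node $v\ne t$ rounds $\min\{[S^k_{t,v}]^+,4Q\}$ up to a multiple of $Q/m$, and these numbers are summed over the tree. If the sum is at least $4Q$, the source announces the end of the phase. Then $\beta_t$ is doubled and a new phase of $t$ begins.

The outputs are the averages $\bar r$, $\bar{\boldsymbol g}$, $\bar{\boldsymbol\lambda}$ over the $N$ iterations, and the number $J_t$ of doublings of each $\beta_t$.

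Call $Z=\sum_{v\ne t}[S_{t,v}]^+$ the *total backlog* of $t$. Since $|V|\le m$, rounding adds at most $Q$ to the sum in Step 5. Hence

$$
Z\ge3Q\ \text{ if the test ends the phase},\qquad Z<4Q\ \text{ otherwise}. \tag{9}
$$

The quantity $\beta_ty_{t,v}$ can be read as the price quoted by $v$ for carrying a unit of flow to $t$. Demand grows on links that lead toward lower quotes. By (5), each link behaves exactly as the profit-maximizing producer of [1]. Its prices, however, are chosen to clear its own market against the demand curves (6). A destination whose backlog keeps growing is bidding too little, and so doubles its scale.

### D. Recovery of primal optimal solution

**Theorem 1 (Certified rate):** Under A1, every destination satisfies

$$
\rho_{s,t}(\bar{\boldsymbol g})\ge\bar r-\frac{5(J_t+1)Q}{N}.
$$

In particular, $\rho_{s,t}(\bar{\boldsymbol g})\ge\bar r-\epsilon r_1$ if $J_t\le J$.

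*Remark:* The source knows $J_t$, so it can certify a supportable rate without a max-flow computation.

*Proof:* Discard the last $H$ iterations of each of the $J_t$ completed phases. What remains of any phase is either empty or ends with a test that did not end the phase. By (9), its total backlog is less than $4Q$.

Let $\boldsymbol x$ be the sum of $\boldsymbol x_t^k$ over the remaining iterations. Then $x_e\le N\bar g_e$ on $E$, and

$$
x_0\ge N\bar r-J_tHr_1,\qquad \sum_{v\ne t}[b_v(\boldsymbol x)]^+\le4(J_t+1)Q .
$$

Apply Lemma 1 and use $Hr_1\le Q$. The last claim follows from (8). ■

**Theorem 2 (Primal recovery without curvature):** Assume A1 and A2. Suppose that $\Gamma\ge U_{\rm net}(r,\boldsymbol g)-U^*_{\rm net}$ for all $r\in[r_0,r_1]$ and $\boldsymbol 0\le\boldsymbol g\le\boldsymbol c$. Then Algorithm 1 outputs $\bar r\in[r_0,r_1]$, $\boldsymbol 0\le\bar{\boldsymbol g}\le\boldsymbol c$ and $\bar{\boldsymbol\lambda}\ge\boldsymbol 0$ such that:

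(i) $U_{\rm net}(\bar r,\bar{\boldsymbol g})\ge D_H(\bar{\boldsymbol\lambda})-\delta\ge U^*_{\rm net}-\delta$.

(ii) $J_t\le J$ for all $t$, and hence $\min_t\rho_{s,t}(\bar{\boldsymbol g})\ge\bar r-\epsilon r_1$.

(iii) The number of rounds is $3N+O(H)=O\big(\frac H\epsilon\log m\log\frac{3|T|\Gamma}\delta\big)$, and each message has $O(|T|\log(mN))$ bits.

*Proof:* See Appendix B. ■

The theorem also covers the dual problem of [1]. Suppose that $D_H=D$, that $r_0=0$, and that $U$ is $u$-Lipschitz. Then $([\bar r-\epsilon r_1]^+,\bar{\boldsymbol g})$ is feasible for (1), and (i) gives

$$
D(\bar{\boldsymbol\lambda})-U^*_{\rm net}\le\delta+\epsilon ur_1 .
$$

The next statement extends the convergence guarantee of [1, Corollary 1] to costs that may be linear or nondifferentiable.

**Corollary 1 (Convergence of primal outputs):** Under the assumptions of Theorem 2, the distance from $(\bar r,\bar{\boldsymbol g})$ to the set of optimal solutions tends to zero as $\epsilon,\delta\to0$.

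*Proof:* The outputs lie in a compact box, on which $U_{\rm net}$ and $\rho_{s,t}$ are continuous. Every limit point is feasible by (ii) and optimal by (i). ■

### E. Illustrative example

Take two links in series, with $c_e=2$, $p_e(g)=g^2/2$, $U(r)=4\ln(1+r)$ and $[r_0,r_1]=[0,2]$. The optimum has $r^*=1$ and $\boldsymbol g^*=(1,1)$.

For $0<\zeta<1$, the prices $(1+\zeta,1-\zeta)$ have dual gap $d=\zeta^2$. The rule of [1] returns $\boldsymbol g=(1+\zeta,1-\zeta)$, which supports only the rate $1-\zeta$. Since $\dot U(1)=2$, the loss in net-utility is at least $2\sqrt d$. For Algorithm 1, the dual gap and the loss of the feasible pair above are both at most $\delta+\epsilon ur_1$.

## III. Dealing with an Unknown Rate

The loss $\epsilon r_1$ is unsatisfactory when $r_1$ is much larger than $r^*$. Running the algorithm on dyadic ranges gives a relative guarantee and an exactly feasible solution.

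**Corollary 2 (Feasible recovery):** Assume A1 and A2 with $r_0=0$. Let $U$ be nondecreasing with $U(0)=0$, and let $p_e\ge p_e(0)=0$. Suppose that a bound $0<r_{\min}\le r^*$ is known. For $0<\epsilon\le1$, a feasible pair $(\hat r,\hat{\boldsymbol g})$ with

$$
U_{\rm net}(\hat r,\hat{\boldsymbol g})\ge U^*_{\rm net}-\epsilon U(r^*) \tag{10}
$$

can be found in $O\big(\frac H\epsilon\log m\log\frac{2|T|}\epsilon\log\frac{2r_1}{r_{\min}}\big)$ rounds. If, in addition, $-U(r)-\mu_0r^2/2$ and $p_e(g)-\mu_eg^2/2$ are convex for some $\mu_0,\mu_e\ge0$, then

$$
\mu_0(\hat r-r^*)^2+\sum_e\mu_e(\hat g_e-g_e^*)^2\le2\epsilon U(r^*). \tag{11}
$$

*Proof:* If $U\equiv0$, return $(0,\boldsymbol 0)$. Otherwise $U(R)>0$ for every $R>0$. Let $\epsilon'=\epsilon/8$. For each $R\in\{r_1,r_1/2,r_1/4,\dots\}$ with $R\ge r_{\min}$, run Algorithm 1 on the range $[R/2,R]$, with accuracy $\epsilon'$, $\Gamma=U(R)$ and $\delta=\epsilon'U(R)$.

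A run in which all $J_t\le J$ yields the candidate $(\bar r-\epsilon'R,\bar{\boldsymbol g})$, which is feasible by Theorem 1. The source collects its cost over the tree, rounded up with total error at most $\epsilon'U(R)$. A candidate with a link cost above $U(R)$ has negative net-utility and is discarded, so $O(\log(m/\epsilon))$ bits suffice. The source selects the best estimated candidate, with $(0,\boldsymbol 0)$ included among them.

For one of the runs, $r^*\in[R/2,R]$. Theorem 2 applies to this run because $U^*_{\rm net}\ge0$. Since $\bar r-\epsilon'R\ge(1-2\epsilon')\bar r$, concavity gives $U(\bar r-\epsilon'R)\ge U(\bar r)-2\epsilon'U(R)$. The candidate thus has net-utility at least $U^*_{\rm net}-3\epsilon'U(R)$. Estimates never exceed true values, so the selected pair has net-utility at least $U^*_{\rm net}-4\epsilon'U(R)$. Now (10) follows from $U(R)\le2U(r^*)$.

The feasible set is convex and $(r^*,\boldsymbol g^*)$ is optimal. Strong concavity along the segment from $(r^*,\boldsymbol g^*)$ to $(\hat r,\hat{\boldsymbol g})$ therefore bounds the left side of (11) by $2(U^*_{\rm net}-U_{\rm net}(\hat r,\hat{\boldsymbol g}))$. ■

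Unlike (2), the bound (11) concerns a feasible pair and holds after a stated number of rounds. The algorithm does not use $\mu_0$ or $\mu_e$.

## IV. Extension to Multiple Multicast Sessions

Let session $i$ have source $s_i$, destinations $T_i$, utility $U_i$, range $[r_{i0},r_{i1}]$ and its own share $\boldsymbol g_i\ge\boldsymbol 0$ of the resources. The shares satisfy $\sum_i\boldsymbol g_i\le\boldsymbol c$, and the net-utility is $\sum_iU_i(r_i)-P(\sum_i\boldsymbol g_i)$. This is the resource-partitioning model of [1] with fixed link capacities. Let $\kappa=\sum_i|T_i|$.

**Corollary 3 (Multiple sessions):** Assume A1 for each session, and suppose that some optimal solution satisfies the path condition of A2 in each session. Let $\Gamma\ge\delta$ bound the excess of the net-utility over its optimum when the cut constraints are dropped. Within the bounds of Theorem 2(iii), with $\kappa$ in place of $|T|$, one can find rates and shares that respect the capacities and have net-utility at least the optimum minus $\delta$. Each $\bar{\boldsymbol g}_i$ supports the rate $\bar r_i-\epsilon r_{i1}$.

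*Proof:* Treat each pair $(i,t)$ as a destination, confined to the nodes within $H$ hops of $s_i$. Use $r_{i1}$ in place of $r_1$, so that the threshold is $Q_i=208Hr_{i1}\ln m$, and start from the scale $\delta N/(\kappa Q_i)$. Each link solves (4) jointly over its shares, and each source solves its own problem (7).

Theorem 1 and Lemma 2 of Appendix B concern a single destination and are unchanged. Lemma 3 holds with the joint form of (5). The product of the initial scale and the threshold is $\delta N/\kappa$ for every pair, so the summation that proves Theorem 2 is also unchanged. ■

## V. Limits of Primal Recovery

One might hope to converge faster when the costs are well-conditioned, or when good prices are already available. In the worst case neither helps. Write $\|\boldsymbol x\|_c^2=\sum_ex_e^2/c_e$.

**Theorem 3 (Lower bound for primal recovery):** Let $h,L,B$ be positive integers and $0\le a\le1$. Put $H=2h+3$ and $\epsilon=1/(1536L)$. There is a family of instances of (1) with two destinations, $O(Bh^2L^3)$ links and no path of more than $H$ links. They have the costs

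$$
p_e(g)=g+a\,g^2/c_e ,
$$

a common increasing, strictly concave quadratic utility with $U(0)=0$, and $r_0=0$, $r^*=r_1$. The following statements hold.

(i) Each instance has a unique optimum, and every feasible pair satisfies $\|\boldsymbol g-\boldsymbol g^*\|_c^2\le U^*_{\rm net}-U_{\rm net}(r,\boldsymbol g)$.

(ii) Each instance has a dual vector $\boldsymbol\lambda$ with gap $d\le8a\epsilon U(r^*)$.

(iii) Consider an algorithm, possibly randomized, whose messages have at most $B$ bits. Each node is given the entries of this $\boldsymbol\lambda$ on its links, and outputs the rates of its outgoing links. Suppose that on every instance, with probability at least $1/2$,

$$
\|\boldsymbol g-\boldsymbol g^*\|_c^2\le\epsilon U(r^*). \tag{12}
$$

Then the algorithm needs at least $2hL=\Omega(H/\epsilon)$ rounds.

*Proof:* See Appendix C. ■

The theorem has three consequences.

*1) The round complexity is determined up to logarithms:* By (i), the guarantee (10) implies (12). Corollary 2, with $r_{\min}=r_1$, achieves (10) on these instances in $O(\frac H\epsilon\log m\log\frac1\epsilon)$ rounds. Its messages fit in $B$ bits once $B$ exceeds a sufficiently large multiple of $\log(H/\epsilon)$. The two bounds match in this sense even for the well-conditioned choice $a=1$.

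*2) Exact prices do not help for linear costs:* For $a=0$, the vector in (ii) is dual optimal. Recovering the allocation from it is nevertheless as hard as solving the problem without it, up to logarithms.

*3) The curvature factor in (2) is inherent:* For $a>0$, inequalities (68) and (83) of [1] give $\|\boldsymbol g(\boldsymbol\lambda)-\boldsymbol g^*\|_c^2\le d/a$. The rule of [1] thus attains error $8\epsilon U(r^*)$ with no communication at all. By (iii), lowering this guarantee by a factor of $8$ takes $\Omega(H/\epsilon)$ rounds, whatever the procedure.

## VI. Conclusion

When an optimal solution uses paths of at most $H$ links, coded multicast with a concave utility and convex costs can be optimized, up to a rate loss of $\epsilon r_1$, in about $H/\epsilon$ rounds, up to logarithms. No curvature is needed for this. In the worst case, with two or more destinations, neither curvature nor the prices of Theorem 3 lower the cost. The constants in (8) have not been optimized, and we make no claim about performance in simulations. It remains open whether the logarithmic factors, or the factor $|T|$ in the message length, can be reduced.

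## Appendix

### A. Review: preliminaries on relative entropy

For $u\ge0$ and $z>0$, the inequality $\ln\zeta\ge1-1/\zeta$ at $\zeta=\sqrt{u/z}$ gives the first bound below, the case $u=0$ being trivial. The second follows from the first.

$$
(\sqrt u-\sqrt z)^2\le\mathrm{KL}(u\|z),\qquad z\le2u+2\,\mathrm{KL}(u\|z). \tag{13}
$$

For $x,x'>0$, direct expansion gives the three-point identity [18]:

$$
(x-u)\ln(x/x')=\mathrm{KL}(x\|x')+\mathrm{KL}(u\|x)-\mathrm{KL}(u\|x'). \tag{14}
$$

### B. Proof of Theorem 2

A *test point* consists of $r\in[r_0,r_1]$, $\boldsymbol 0\le\boldsymbol g\le\boldsymbol c$, and $s$–$t$ flows $\boldsymbol f_t$ of value $r$ on paths of at most $H$ links. We do not require $\boldsymbol f_t\le\boldsymbol g$. By (3), $D_H(\boldsymbol\lambda)$ is the maximum over test points of

$$
\mathcal L(\boldsymbol\lambda)\triangleq U_{\rm net}(r,\boldsymbol g)+\sum_t\boldsymbol\lambda_t^T(\boldsymbol g-\boldsymbol f_t).
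$$

Fix a test point, and let $\boldsymbol x_t^\circ$ be $\boldsymbol f_t$ with $r$ on the return link. Then

$$
b_v(\boldsymbol x^\circ_t)=0\quad(v\ne t),\qquad 0\le x^\circ_{t,e}\le r_1,\qquad \|\boldsymbol x_t^\circ\|_1\le2Hr_1 . \tag{15}
$$

Define

$$
\gamma^k_{t,e}\triangleq\ell^k_{t,e}+K\ln\big(x^k_{t,e}/x^{k-1}_{t,e}\big)=K\ln\big(x^k_{t,e}/z_{t,e}\big).
$$

**Lemma 2 (One phase):** If a phase of $t$ has total backlog $Z$ after its last iteration, then

$$
\sum_{k\text{ in the phase}}(\boldsymbol\gamma^k_t)^T(\boldsymbol x^k_t-\boldsymbol x^\circ_t)\ge Z-Q .
$$

*Remark:* The proof uses only Steps 1, 2 and 4, and the bounds $0<x^k_{t,e}\le r_1$. The costs and the other destinations play no role.

*Proof:* An empty phase has $Z=0$. Otherwise, number its iterations $1,\dots,n$ and drop the index $t$. Fix $v\ne t$, and write $b^k=b_v(\boldsymbol x^k)$ and $\theta^k=\theta_v(\boldsymbol x^k)$. Put $\boldsymbol x^{n+1}=\boldsymbol x^n$. Put $y^{n+1}=1$ if $S^n>0$, and $y^{n+1}=0$ otherwise. With $\Delta_k=y^{k+1}-y^k$, summation by parts gives

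$$
[S^n]^+=S^ny^{n+1}=\sum_{k=1}^n\big(b^ky^k+S^k\Delta_k\big). \tag{16}
$$

Step 1 implies

$$
\big(S^{k-1}+b^{k-1}-2\theta^{k-1}y^k\big)\Delta_k\le\frac{2\theta^{k-1}}{mN}.
$$

Indeed, if the ratio in Step 1 is clipped, the left side is nonpositive. Otherwise the first factor lies in $[0,2\theta^{k-1}/(mN)]$, and $\Delta_k\le1$.

We have $S^k=S^{k-1}+b^{k-1}+(b^k-b^{k-1})$ and $2y^k\Delta_k=q^{k+1}-q^k-\Delta_k^2$. Consequently,

$$
\begin{aligned}
S^k\Delta_k\le{}&\theta^{k+1}(q^{k+1}-q^k)-\theta^{k-1}\Delta_k^2+\frac{2\theta^{k-1}}{mN}\\
&+\big[(\theta^{k-1}-\theta^{k+1})(y^{k+1}+y^k)+b^k-b^{k-1}\big]\Delta_k .
\end{aligned}\tag{17}
$$

Let $\eta_k$ be the Euclidean distance between the vectors $\big(\sqrt{x_e^k}\big)$ and $\big(\sqrt{x_e^{k-1}}\big)$, taken over the links at $v$. Let $\alpha=\eta_k+\eta_{k+1}$. For $j\in\{k,k+1\}$, the triangle and Cauchy–Schwarz inequalities give

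$$
\sum_{e\text{ at }v}|x^j_e-x^{k-1}_e|\le2\alpha\sqrt{\theta^{k-1}}+\alpha^2 .
$$

This bounds both $|b^k-b^{k-1}|$ and $|\theta^{k+1}-\theta^{k-1}|$. As $|\Delta_k|\le1$ and $y^{k+1}+y^k\le2$, the second line of (17) is at most

$$
3\big(2\alpha\sqrt{\theta^{k-1}}+\alpha^2\big)|\Delta_k|\le\theta^{k-1}\Delta_k^2+12\alpha^2\le\theta^{k-1}\Delta_k^2+24(\eta_k^2+\eta_{k+1}^2).
$$

Substitute into (16). Using $\eta_{n+1}=0$, $q^0=0$ and $\theta^{n+1}(q^{n+1}-q^n)\le\theta^n$, we obtain

$$
[S^n]^+\le\sum_{k=1}^n\Big[b^ky^k+\theta^k(q^k-q^{k-1})+48\eta_k^2+\frac{2\theta^{k-1}}{mN}\Big]+\theta^n. \tag{18}
$$

We now sum over $v\ne t$. By Step 2, for every vector $\boldsymbol x$,

$$
(\boldsymbol\ell^k)^T\boldsymbol x=\sum_{v\ne t}\big[b_v(\boldsymbol x)y_v^k+\theta_v(\boldsymbol x)(q^k_v-q^{k-1}_v)\big]. \tag{19}
$$

Each link is counted at no more than two nodes. Hence $\sum_v\theta_v(\boldsymbol x^k)\le2\|\boldsymbol x^k\|_1\le2mr_1$, and by (13) the quantities $\eta_k^2$ sum to at most $2\,\mathrm{KL}(\boldsymbol x^k\|\boldsymbol x^{k-1})$. Since $K=96$ and $n\le N$, (18) yields

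$$
Z\le\sum_{k=1}^n\big[(\boldsymbol\ell^k)^T\boldsymbol x^k+K\,\mathrm{KL}(\boldsymbol x^k\|\boldsymbol x^{k-1})\big]+4r_1+2\|\boldsymbol x^n\|_1. \tag{20}
$$

For the test point, (15) and (19) give

$$
\sum_{k=1}^n(\boldsymbol\ell^k)^T\boldsymbol x^\circ=\sum_{v\ne t}\theta_v(\boldsymbol x^\circ)q^n_v\le2\|\boldsymbol x^\circ\|_1 .
$$

Combining this with (14) and (20), the sum in the lemma is at least

$$
Z-4r_1-2\|\boldsymbol x^n\|_1-2\|\boldsymbol x^\circ\|_1+K\,\mathrm{KL}(\boldsymbol x^\circ\|\boldsymbol x^n)-K\,\mathrm{KL}(\boldsymbol x^\circ\|\boldsymbol x^0).
$$

By (13), $2\|\boldsymbol x^n\|_1\le4\|\boldsymbol x^\circ\|_1+4\,\mathrm{KL}(\boldsymbol x^\circ\|\boldsymbol x^n)$. By (15) and $\ln m\ge1$,

$$
\mathrm{KL}(\boldsymbol x^\circ\|\boldsymbol x^0)\le\|\boldsymbol x^\circ\|_1(\ln m-1)+r_1\le2Hr_1\ln m .
$$

The sum is therefore at least $Z-4r_1-12Hr_1-192Hr_1\ln m\ge Z-Q$. ■

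**Lemma 3 (One iteration):** With $\beta_t$ the scales in use at iteration $k$,

$$
\mathcal L(\boldsymbol\lambda^k)+\sum_t\beta_t(\boldsymbol\gamma^k_t)^T(\boldsymbol x^k_t-\boldsymbol x^\circ_t)\le U_{\rm net}(r^k,\boldsymbol g^k).
$$

*Proof:* The two conditions in (5) give

$$
\mathcal L(\boldsymbol\lambda^k)\le U(r)-P(\boldsymbol g^k)+\sum_t\sum_{e\in E}\lambda^k_{t,e}(x^k_{t,e}-f_{t,e}).
$$

Since $f_{t,e}\in[0,r_1]$, first-order optimality in (6) gives

$$
(\lambda^k_{t,e}+\beta_t\gamma^k_{t,e})(x^k_{t,e}-f_{t,e})\le0 .
$$

First-order optimality in (7) gives

$$
U(r)+\sum_t\beta_t\gamma^k_{t,0}(r^k-r)\le U(r^k).
$$

Adding these inequalities proves the claim. ■

*Proof of Theorem 2:* Destination $t$ has $J_t$ completed phases, with scales $2^j\beta_0$ for $0\le j<J_t$. By (9), each ends with $Z\ge3Q$. Its final phase has scale $2^{J_t}\beta_0$ and $Z\ge0$. By Lemma 2, the total contribution of $t$ to the sums in Lemma 3 is at least

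$$
\beta_0\big[2Q(2^{J_t}-1)-Q\,2^{J_t}\big]=\beta_0Q\,(2^{J_t}-2).
$$

Average Lemma 3 over $k$, using that $\mathcal L$ is affine, that $U_{\rm net}$ is concave, and that $\beta_0Q=\delta N/|T|$. The run does not depend on the test point, so we may maximize over it. This gives

$$
D_H(\bar{\boldsymbol\lambda})+\frac\delta{|T|}\sum_t\big(2^{J_t}-2\big)\le U_{\rm net}(\bar r,\bar{\boldsymbol g}). \tag{21}
$$

Each term of the sum is at least $-1$. Together with weak duality, this proves (i).

Next, $U_{\rm net}(\bar r,\bar{\boldsymbol g})-D_H(\bar{\boldsymbol\lambda})\le\Gamma$. Keeping one term of the sum in (21) and bounding the others by $-1$, we get

$$
2^{J_t}\le|T|+1+|T|\Gamma/\delta\le3|T|\Gamma/\delta .
$$

Thus $J_t\le J$, and Theorem 1 completes (ii).

Finally, each iteration takes one round, and each of the $N/H$ tests takes at most $2H$ rounds. A label is specified by an integer at most $mN$, and a partial sum in a test by an integer at most $4m^2$. This proves (iii). ■

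### C. Proof of Theorem 3

*1) The network:* Let $\nu=192BhL^2$. There are $2\nu$ *chains*, arranged in $\nu$ pairs. In each pair one chain is *open* and the other is *closed*, as specified by a string $\xi\in\{0,1\}^\nu$.

Chain $i$ has nodes $u_{i,0},\dots,u_{i,2L}$. All chains share the hubs $\sigma_j,\omega_j,\tau_j$, the source $s$ and the destinations $t_1,t_2$. The links are as follows.

- For odd $j$, there are links $s\to\sigma_j$ of capacity $4\nu$ and $\sigma_j\to u_{i,j}$ of capacity $2$. Two *branches* lead from $u_{i,j}$, one to $u_{i,j-1}$ and one to $u_{i,j+1}$. Each branch is a path of $h$ unit-capacity links.
- For even $j$, there are links $u_{i,j}\to\omega_j$ of capacity $n_j$ and $\omega_j\to t_2$ of capacity $2\nu n_j$. Here $n_0=n_{2L}=1$, and $n_j=2$ otherwise.
- For $0<j<2L$, there is a unit-capacity *short exit* $u_{i,j}\to\tau_j$. Open chains also have the short exit $u_{i,0}\to\tau_0$. Every chain has a *long exit*, a path of $h$ unit-capacity links from $u_{i,2L}$ to $\tau_{2L}$.
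- The link $\tau_j\to t_1$ has capacity $\nu$ for $j\in\{0,2L\}$, and $2\nu$ otherwise.

There are $O(\nu hL)$ links, and the longest path has $2h+3$ of them. Set

$$
r_1=4\nu L,\qquad U(r)=64hr-16hr^2/r_1 .
$$

On $[0,r_1]$ the slope of $U$ is at least $32h$, and $\epsilon U(r_1)=h\nu/8$. Every link cost has slope in $[1,3]$.

Let $E^*$ consist of all links except the long exits of open chains. Let $\boldsymbol g^*$ equal $\boldsymbol c$ on $E^*$ and zero elsewhere. This allocation supports the rate $r^*=r_1$. For $t_2$, use all branches. For $t_1$, each odd node sends one unit through its own exit, and one unit along its left branch if the chain is open or its right branch if it is closed. That second unit leaves by the exit of the node it reaches.

*2) Proof of (i):* Each of the following $h+6$ *basic* sets lies in $E^*$, has capacity $r^*$, and separates $s$ from a destination:

- the links leaving $s$;
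- the links leaving the hubs $\sigma_j$;
- for each $l\le h$, the $l$-th links of all branches;
- the links entering the hubs $\omega_j$;
- the links entering $t_2$;
- the links entering $t_1$;
- all short exits, together with $\tau_{2L}\to t_1$.

The basic sets cover every link outside the long exits. For each $l\le h$, form one more set. From each open chain take the links $\sigma_j\to u_{i,j}$. From each closed chain take the short exits and the $l$-th link of the long exit. This set also lies in $E^*$, has capacity $r^*$, and separates $s$ from $t_1$. In all, $2h+6\le8h$ sets cover $E^*$.

For a feasible $(r,\boldsymbol g)$, each such set $C$ satisfies $\sum_{e\in C}(c_e-g_e)\le r^*-r$. Hence

$$
W\triangleq\sum_{e\in E^*}(c_e-g_e)\le8h(r^*-r).
$$

The bounds on the slopes now give

$$
U_{\rm net}(r^*,\boldsymbol g^*)-U_{\rm net}(r,\boldsymbol g)\ge32h(r^*-r)-3W+\sum_{e\notin E^*}g_e\ge\|\boldsymbol g-\boldsymbol g^*\|_1\ge\|\boldsymbol g-\boldsymbol g^*\|_c^2 .
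$$

Since $U$ is strictly increasing, $(r^*,\boldsymbol g^*)$ is the unique optimum, and (i) follows.

*3) Proof of (ii):* For $l\le h$, let $C_l$ consist of all short exits and the $l$-th links of all long exits. It separates $s$ from $t_1$, and $\boldsymbol g^*$ sums to $r^*$ on it.

For each basic set, add $3$ to the price of each of its links, for one fixed destination that it separates from $s$. For each $C_l$, add $1$ to the price of each of its links, for $t_1$. The resulting price on any link does not depend on $\xi$.

The total weight of these sets is $w=4h+18\le32h$. The two shortest path lengths sum to at least $w$, so the second term of (3) is at most $U(r^*)-wr^*$. Writing $\Lambda_e=\sum_t\lambda_{t,e}$, we also have $wr^*=\sum_e\Lambda_eg_e^*$. Therefore

$$
d\le\sum_e\Big(\max_{0\le g\le c_e}\{\Lambda_eg-p_e(g)\}-\big[\Lambda_eg_e^*-p_e(g_e^*)\big]\Big).
$$

Outside the long exits, $\Lambda_e\ge3$ and $g_e^*=c_e$, so the term is zero. On a long exit $\Lambda_e=1$, and the term equals $a(g_e^*)^2$. Thus $d\le ah\nu=8a\epsilon U(r^*)$.

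*4) Proof of (iii):* Suppose the algorithm runs for fewer than $2hL$ rounds. Fix its random bits, and let $X=\{s,t_1,t_2\}$.

Give $u_{i,j}$ and the hubs of index $j$ the position $jh$. Give the inner nodes of the branches the intermediate positions, and those of the long exits the position $2hL$. A link not incident to $X$ joins positions that differ by at most one. Only nodes at position $0$ have inputs that depend on $\xi$.

By induction on $n$, the state after $n$ rounds of any node at a position greater than $n$ is determined by the messages sent by $X$. In particular, those messages determine the outputs on all long exits. The set $X$ has $4L+2\le6L$ incident links. The outputs on the long exits therefore take at most

$$
2^{(B+1)\cdot6L\cdot2hL}\le2^{24BhL^2}=2^{\nu/8}
$$

different values as $\xi$ varies.

In each pair, guess that the closed chain is the one whose long exit has the larger total rate, breaking ties by a fixed rule. If this guess is wrong, the absolute errors on those $2h$ links sum to at least $h$. Their squares then sum to at least $h/2$. Hence (12) allows at most $(h\nu/8)/(h/2)=\nu/4$ wrong guesses.

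By Hoeffding's inequality, a fixed guess is within Hamming distance $\nu/4$ of at most a fraction $\exp(-\nu/8)$ of the strings $\xi$. Thus (12) holds for at most a fraction

$$
2^{\nu/8}\exp(-\nu/8)<1/2
$$

of the instances. Averaging over the random bits shows that some instance has success probability less than $1/2$. ■
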